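# The critical Wasserstein radius for graph clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distance between a sample from the two-cluster stochastic block model and a sample without clusters, in the Wasserstein metric induced by the spectral norm. Half of this distance is the critical radius beyond which no Wasserstein robust method can detect the clusters. For dense graphs we find it to leading order just above the Kesten–Stigum threshold, where it is given by the top eigenvalue. We find it to second order far above the threshold, where it involves the Parisi constant. At every fixed signal strength above the threshold it strictly exceeds the eigenvalue bound. We also prove an optimal concentration inequality for arbitrary, possibly nonconvex, functions of a random graph that are Lipschitz in the spectral norm.

## 1. Introduction

Let $K$ be the set of symmetric $n\times n$ matrices with entries in $[0,1]$, and let $\|\cdot\|$ be the spectral norm. For probability measures on $K$ put
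$$W(\nu_1,\nu_2)=\inf\{\mathbb E\|Z_1-Z_2\| : Z_i\sim\nu_i\}.$$
De Roux and Velasco [7] cluster a random graph from a sample $B_1,\dots,B_N$ by guarding against all measures within distance $\delta$ of the empirical measure $\hat\mu$. This leads them to nuclear norm regularization. They stress that the choice of $\delta$ is decisive, since a large ball contains too many distributions. We ask how large the ball can be before the clusters become invisible to *every* method.

Fix $N\ge1$ and $\bar p\in(0,1)$. Let $n$ be even, and let $p>q$ satisfy $p+q=2\bar p$. A *block model sample* is obtained by choosing a uniform bisection of $[n]$ and then $N$ independent graphs, with edge probability $p$ inside the two parts and $q$ between them. A *null sample* consists of $N$ independent copies of $G(n,\bar p)$.

**Problem 1.1.** *An adversary sees a sample and reports a measure $\tilde\mu$ with $W(\tilde\mu,\hat\mu)\le\delta$. For which $\delta$ can one decide from $\tilde\mu$ whether the sample has clusters?*

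Let $\hat\mu_1$ and $\hat\mu_0$ be the empirical measures of a block model sample and of a null sample. Define
$$D_n=\min\mathbb E\,W(\hat\mu_1,\hat\mu_0),$$
where the minimum is over couplings of the two samples. For $N=1$ this is the Wasserstein distance between the block model and the Erdős–Rényi graph. Corollary 1.4 shows that the critical radius in Problem 1.1 is $D_n/2$. Put
$$\sigma^2=\bar p(1-\bar p),\qquad \lambda=\frac{(p-q)\sqrt{Nn}}{2\sigma},\qquad d_n(\lambda)=\frac{D_n}{\sigma\sqrt{n/N}}.$$
The Kesten–Stigum threshold is $\lambda=1$. Let $P_*\approx0.7632$ be the Parisi constant. Our main result is the following.

**Theorem 1.2.** *As $n\to\infty$ the following statements hold.*

1. *If $\lambda\le1$, then $D_n=O((n\log n)^{1/4})$. In particular $d_n(\lambda)\to0$.*
2. *For every fixed $\lambda>1$,*
$$\liminf d_n(\lambda)>\lambda+\lambda^{-1}-2.$$
3. *There are absolute constants $C$ and $\lambda_0>1$ such that, for fixed $1<\lambda\le\lambda_0$,*
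$$\limsup d_n(\lambda)\le\lambda+\lambda^{-1}-2+C(\lambda-1)^{8/3}.$$
4. *There is $C=C(\bar p,N)$ such that, uniformly in $\lambda$,*
$$\lambda-2P_*-o(1)\le d_n(\lambda)\le\lambda-2P_*+C/\lambda+o(1).$$

By (2) and (3), the lower and upper limits of $d_n(\lambda)$ are both asymptotic to $(\lambda-1)^2$ as $\lambda\downarrow1$. For fixed $p>q$, part (4) gives
$$D_n=\frac{n(p-q)}2-2P_*\,\sigma\sqrt{\frac nN}+o(\sqrt n).$$

The number $\lambda+\lambda^{-1}-2$ is the amount by which the clusters raise the spectral norm of the centered, normalized mean graph. That norm is the maximum correlation of the data with the nuclear norm ball. This statistic is therefore asymptotically optimal at the threshold, but optimal at no fixed $\lambda>1$.

We do not determine $d_n(\lambda)$ at intermediate $\lambda$, or prove that it converges there. The results concern detection rather than estimation of the partition.

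The proofs use a transport inequality for $W$. We write $H(\nu|\mu)$ for relative entropy.

**Theorem 1.3.** *There are absolute constants $C,c>0$ with the following property. Let $\mu$ be a probability measure on $K$ whose entries on and above the diagonal are independent. For every $\nu$, with $H=H(\nu|\mu)$,*
$$W(\nu,\mu)\le C\Big(\sqrt H+\big(n(1+H)\big)^{1/4}\Big).\tag{1}$$
*Every function $f$ that is $1$-Lipschitz in the spectral norm satisfies*
$$\mu\{|f-\mathbb Ef|\ge t\}\le6\exp\big(-c\min(t^4/n,\ t^2)\big).\tag{2}$$
*For $G(n,1/2)$ and $n^{1/4}\le t\le cn$, the exponent in (2) is optimal up to a constant factor.*

**Corollary 1.4.** *If $(D_n-2\delta)/n^{1/4}\to+\infty$, some test solves Problem 1.1 with error probability tending to zero against every adversary. If $(D_n-2\delta)/n^{1/4}\to-\infty$, some adversary makes the total variation distance between the two laws of $\tilde\mu$ tend to zero.*

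The main work is Theorem 1.2(3). For Gaussian matrices we lower the outlying eigenvalue to the spectral edge. We then exchange its eigenvector with a random combination of about $(\lambda-1)^4n$ nearby eigenvectors. This hides the partition from all tests, up to a negligible further perturbation.

Graphs cannot be rotated in this way. We therefore implement the correction with finitely many noisy matrix–vector products, and show that the relative entropy of the outcome is the same for graphs and Gaussians up to $O(\sqrt n)$. Theorem 1.3 turns this into an exact coupling of graphs.

### 1.1. Relation to previous work

Three lines of work are closest to ours.

1. *Robust community detection.* Montanari and Sen [17] give robust semidefinite tests near the Kesten–Stigum threshold. Robust recovery at or near that threshold is obtained in [10] for edge corruptions and in [11] for vertex corruptions. Monotone adversaries can move the threshold [16]. Testing over Wasserstein balls is formulated in [12].
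2. *Spiked matrices and cuts.* The non-strict form of Theorem 1.2(2) comes from the outlier phenomenon [4]. The lower bound in (4) comes from the link between bisections and spin glasses [8]. The entropy bound behind (1) is a standard second moment calculation, as in [18].
3. *Concentration.* Talagrand's inequality [19] controls convex Lipschitz functions of bounded independent variables. Theorem 1.3 removes convexity by combining Marton's coupling [14] with Latała's norm estimate [13].

To our knowledge, the matching upper bounds in Theorem 1.2, its strict inequality, and Theorem 1.3 are new.

Hiding a sign vector in a top eigenspace is the idea of *spectral planting* [2, 3], where the concealment is computational. Here it is information-theoretic. Our second moment estimate is of the kind used for orthogonally invariant spin glasses [5]. The comparison with Gaussians uses Lindeberg's method, as in [6, 9], but we also exchange the variables inside the partition function.

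## 2. Transport and concentration in the spectral norm

We write $|x|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Let $Z$ be a symmetric random matrix with independent entries on and above the diagonal. We use two known facts.

**(A)** [13] If the entries are centered, then
$$\mathbb E\|Z\|\le C\max_i\Big(\sum_j\mathbb EZ_{ij}^2\Big)^{1/2}+C\Big(\sum_{i,j}\mathbb EZ_{ij}^4\Big)^{1/4}.$$

**(B)** [19] If each entry lies in an interval of length $L$, then
$$\mathbb E\exp\big(c(\|Z\|-\mathbb E\|Z\|)^2/L^2\big)\le2.$$

The next lemma is Marton's coupling. We include its construction because we need the conditional independence.

**Lemma 2.1.** *Let $\mu=\bigotimes_e\mu_e$ and $H(\nu|\mu)<\infty$. There is a coupling of $X\sim\mu$ and $Y\sim\nu$ such that, given $Y$, the coordinates of $X$ are independent and*
$$\mathbb P(X_e\ne Y_e\mid Y)\le a_e(Y),\qquad \mathbb E\sum_ea_e(Y)^2\le2H(\nu|\mu).$$

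*Proof.* Order the coordinates. Let $f_e$ be the density, with respect to $\mu_e$, of the law of $Y_e$ given $Y_{<e}$. Put $a_e=(1-1/f_e(Y_e))_+$. Given $Y$, and independently for each $e$, set $X_e=Y_e$ with probability $1-a_e$. Otherwise draw $X_e$ from the law proportional to $(1-f_e)_+\mu_e$.

Given $(X_{<e},Y_{<e})$, the law of $X_e$ is $\min(f_e,1)\mu_e+(1-f_e)_+\mu_e=\mu_e$. Hence $X\sim\mu$. Moreover,
$$\mathbb Ea_e^2=\mathbb E\int\frac{(f_e-1)_+^2}{f_e}\,d\mu_e\le2\,\mathbb E\int(f_e\log f_e-f_e+1)\,d\mu_e.$$
The chain rule for relative entropy finishes the proof. $\square$

*Proof of Theorem 1.3.* Use Lemma 2.1 and condition on $Y$. The conditional mean of $X-Y$ has Frobenius norm at most $\sqrt2|a|$. The centered entries have second and fourth moments at most $Ca_e$. The $a_e$ sum to at most $\sqrt n|a|$ along a row, and to at most $n|a|$ in total. By (A),
$$\mathbb E\big[\|X-Y\|\mid Y\big]\le\sqrt2|a|+Cn^{1/4}(1+|a|^2)^{1/4}.$$
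Jensen's inequality gives (1).

Next let $\nu$ be $\mu$ conditioned on $\mathcal A=\{f\ge\mathbb Ef+t\}$. Then $t\le W(\nu,\mu)$ and $H=-\log\mu(\mathcal A)$. Thus $1+H\ge c\min(t^4/n,t^2)$. Applying this also to $-f$ proves (2).

For optimality, note that two graphs satisfy $|\deg_B(1)-\deg_{B'}(1)|\le\|B-B'\|^2$. So
$$f(B)=\sqrt{\big(\deg_B(1)-(n-1)/2\big)_+}$$
is $1$-Lipschitz on graphs, and $\mathbb Ef\le n^{1/4}$. Binomial estimates give $\mathbb P(f\ge2t)\ge ce^{-Ct^4/n}$ for $t\le c\sqrt n$. For $c\sqrt n\le t\le cn$, use $f(B)=n^{-1}\sum_{i,j}B_{ij}$, which exceeds its mean by $t$ with probability at least $ce^{-Ct^2}$. $\square$

We apply Theorem 1.3 to samples by regarding a sample as the block diagonal matrix $\operatorname{diag}(B_1,\dots,B_N)$.

*Proof of Corollary 1.4.* By Kantorovich duality there is a function $f$ on measures, $1$-Lipschitz for $W$, with
$$\mathbb Ef(\hat\mu_1)-\mathbb Ef(\hat\mu_0)=D_n.$$
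After averaging over vertex permutations, we may assume that $f$ is invariant under them. Its conditional mean is then the same for every bisection. By (2), it has fluctuations $O_{\mathbb P}(n^{1/4})$ under both models. In the first case, compare $f(\tilde\mu)$ with the midpoint of the two means.

In an optimal coupling,
$$W(\hat\mu_1,\hat\mu_0)=f(\hat\mu_1)-f(\hat\mu_0)=D_n+O_{\mathbb P}(n^{1/4}).$$
In the second case, the adversary draws the other sample from this coupling and reports $(\hat\mu_1+\hat\mu_0)/2$ whenever it is within distance $\delta$ of both. This occurs with probability tending to one. $\square$

**Remark 2.2.** By Weyl's inequality, (2) applies to every eigenvalue, for arbitrary means and variances of the entries. The convexity arguments of [1, 15] give fluctuations $O(\sqrt k)$ for the $k$-th eigenvalue. Inequality (2) gives $O(n^{1/4})$ for all $k$.

## 3. Lower bounds and the distance away from the threshold

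Represent bisections by the set $\mathcal U$ of vectors in $\{\pm n^{-1/2}\}^n$ with sum zero. For independent uniform $u,u'\in\mathcal U$, Hoeffding's inequality gives
$$\mathbb P\{|\langle u,u'\rangle|=s\}\le2(n+1)e^{-ns^2/2},\tag{3}$$
and $s$ takes at most $n+1$ values.

Let $X_t$ have zero diagonal and off-diagonal entries $((B_t)_{ij}-\bar p)/\sigma$. We write $X_e$ for these entries, where $e=(t,i,j)$ and $i<j$. Given the bisection $u$,
$$\mathbb EX_e=\alpha_e:=\lambda\sqrt{n/N}\,u_iu_j.$$
Put $Y=(Nn)^{-1/2}\sum_tX_t$. Any two samples satisfy
$$\|Y-Y'\|\le\frac{W(\hat\mu,\hat\mu')}{\sigma\sqrt{n/N}}\le\frac1{\sqrt{Nn}}\sum_t\|X_t-X'_t\|.\tag{4}$$

### 3.1. The Gaussian model

Let $G$ be a GOE matrix, with density proportional to $e^{-n\|G\|_F^2/4}$. The *Gaussian model* is $Y=\lambda uu^\top+G$, with $u$ uniform in $\mathcal U$ and independent of $G$. Let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$, with quantiles $\gamma_1\ge\dots\ge\gamma_n$. Limits of random variables are in probability. We use the following known facts.

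**(C)** The ordered eigenvalues of $G$ are uniformly within $o(1)$ of the $\gamma_i$, and all moments of $\|G\|$ are bounded.

**(D)** [4] For fixed $\lambda>1$, the top eigenvalue $y_1$ of $Y$ and its unit eigenvector $v$ satisfy
$$y_1\to\theta:=\lambda+\lambda^{-1},\qquad\langle u,v\rangle^2\to m:=1-\lambda^{-2}.$$
We choose the sign of $v$ so that $\langle u,v\rangle\ge0$.

**(E)** [20] A matrix $\tilde G$ with relative entropy $H$ with respect to the GOE can be coupled to a GOE matrix $G'$ so that $\mathbb E\|\tilde G-G'\|_F^2\le4H/n$.

**(F)** [8, 21] $\mathbb E\max_{u\in\mathcal U}u^\top Gu\to2P_*$.

Let $[x]_R$ denote $x$ with each coordinate truncated to $[-R,R]$. Suppose that $|x|\le C$ with high probability, and that the law of $x$ given $u$ is invariant under the orthogonal maps fixing $u$. Then $x$ is a multiple of $u$ plus a vector with uniform direction in $u^\perp$. So for every $\epsilon>0$ and all large $R$,
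$$\big|[\sqrt nx]_R-\sqrt nx\big|\le\epsilon\sqrt n\quad\text{with high probability.}\tag{5}$$

**Lemma 3.1.** *Fix $R$ and $\lambda\ge0$. Let $\mathcal X$ be a nonempty compact set of vectors with $|x|\le1$ and $\|x\|_\infty\le R/\sqrt n$. Then $\mathbb E\max_{x\in\mathcal X}x^\top Yx$ is the same, up to $o(1)$, for graphs and for the Gaussian model.*

*Proof.* Condition on $u$ and delete the Gaussian diagonal, which has expected norm $o(1)$. Take an $\epsilon$-net of $\mathcal X$ with at most $(3/\epsilon)^n$ points. Replace the maximum by
$$F=(Ln)^{-1}\log\sum_{x\text{ in the net}}e^{Ln\,x^\top Yx}.$$
The error is at most $2\epsilon\|Y\|+L^{-1}\log(3/\epsilon)$.

For $k=2,3$, the $k$-th derivative of $F$ in $X_e$ is $O(n^{-1-k/2})$. Also $\operatorname{Var}X_e=1+O(n^{-1/2})$. Replacing one $X_e$ by an $\mathcal N(\alpha_e,1)$ variable therefore changes $\mathbb EF$ by $O(n^{-5/2})$. Sum over $e$, and then let $L\to\infty$ and $\epsilon\to0$. $\square$

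### 3.2. Three parts of the main theorem

*Proof of Theorem 1.2(1).* The likelihood ratio of the two samples is $\mathbb E_u\prod_e(1+\alpha_eX_e)$. By (3), its second moment under the null is
$$\mathbb E_{u,u'}\prod_e(1+\alpha_e\alpha'_e)\le\mathbb Ee^{\lambda^2n\langle u,u'\rangle^2/2}\le2(n+1)^2.$$
The relative entropy is at most the logarithm of this number. Apply (1). $\square$

*Proof of Theorem 1.2(2).* We use the fact that the coordinates of $v$ are not Gaussian. Put $b=\pi/(2\sqrt m)$ and
$$\Phi(x)=\frac1n\sum_i\cos(b\sqrt nx_i),\qquad \phi_0=e^{-b^2/2}.$$
The function $\Phi$ is $b$-Lipschitz. Define
$$\mathcal X_R=\{x:|x|\le1,\ \|x\|_\infty\le R/\sqrt n,\ \Phi(x)\le\phi_0/2\}.$$

In the Gaussian model, (D) and rotational invariance give
$$\Phi(v)\to\cos(b\sqrt m)\,e^{-b^2(1-m)/2}=0.$$
By (5), for any $\epsilon>0$ and large $R$, the maximum of $x^\top Yx$ on $\mathcal X_R$ is at least $\theta-\epsilon$ with high probability.

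Now let $\mathcal V$ be the span of the top $\lfloor\kappa n\rfloor$ eigenvectors of $G$. It is a uniformly random subspace. By concentration on the sphere, a uniform unit vector satisfies $\Phi\ge7\phi_0/8$ except with probability $e^{-cn}$. Take a union bound over a $\phi_0/(8b)$-net. For a sufficiently small constant $\kappa>0$, with high probability $\Phi\ge3\phi_0/4$ on the whole unit sphere of $\mathcal V$.

Every $x\in\mathcal X_R$ is then at distance at least $\phi_0/(4b)$ from this sphere. Since $|x|\le1$, its projection on $\mathcal V$ has norm at most $1-\phi_0^2/(32b^2)$. By (C), with high probability
$$\max_{x\in\mathcal X_R}x^\top Gx\le2-c',$$
where $c'>0$ does not depend on $R$.

The maximum over $\mathcal X_R$ is $1$-Lipschitz in the spectral norm. Lemma 3.1 and (4) give $\liminf d_n(\lambda)\ge\theta-2+c'-\epsilon$. Take $\epsilon<c'$. $\square$

*Proof of Theorem 1.2(4).* Let $\Gamma(Y)=\max_{u\in\mathcal U}u^\top Yu$. Its mean under the null tends to $2P_*$, by (F) and Lemma 3.1. Its mean under the block model is at least $\lambda(1-1/n)$. Since $\lambda=O(\sqrt n)$, the lower bound follows from (4).

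For the upper bound, draw a null sample $X'$, and let $u$ be a uniformly chosen maximizer in $\Gamma(Y')$. By symmetry $u$ is uniform in $\mathcal U$. Given $u$, draw a block model sample $X$ with this bisection, independently of $X'$. Write
$$\sqrt{N/n}\,(X_t-X_t')=\lambda uu^\top+Z_t.$$
By (A) and (B), $\mathbb E\|Z_t\|^2\le C$. By construction,
$$\frac1N\sum_t\mathbb E\,u^\top Z_tu=-\mathbb E\Gamma(Y')-\lambda/n.$$

Every symmetric $Z$ satisfies
$$\|\lambda uu^\top+Z\|\le\lambda+u^\top Zu+8\|Z\|^2/\lambda.$$
For $\|Z\|\ge\lambda/4$ this follows from the triangle inequality. Otherwise the norm is the top eigenvalue, and the Schur complement formula bounds it by $\lambda+u^\top Zu+\|Z\|^2/(\lambda-2\|Z\|)$. Now apply (4). $\square$

## 4. An asymptotically optimal coupling near the threshold

In this section we prove Theorem 1.2(3). Put $\beta=\lambda^2-1$ and $\omega=C_0\beta^{8/3}$, where $C_0$ is a large absolute constant. We choose $\lambda_0$ so that $\beta\le1/72$ and $\omega\le1$. The goal is
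$$\limsup d_n(\lambda)\le r:=\theta-2+\omega.$$

Let $\varphi\ge0$ be the tent function supported on $[2-\omega,2]$, normalized by $\int\varphi^2d\mu_{\rm sc}=1$. Then $\varphi^2\le C\omega^{-3/2}$. On $[-2,2]$ define
$$w_0(y)=\frac1{1+\lambda^2-\lambda y},\qquad w=w_0+m\varphi^2.$$
The Stieltjes transform of $\mu_{\rm sc}$ gives $\int w_0\,d\mu_{\rm sc}=\lambda^{-2}$ and $\int w_0^2\,d\mu_{\rm sc}=1/(\lambda^2\beta)$. Since $m\le\beta$, a large enough $C_0$ yields
$$\int w\,d\mu_{\rm sc}=1,\qquad\chi:=\int w^2d\mu_{\rm sc}\le\frac2\beta+C\beta^2\omega^{-3/2}\le\frac1{18\beta^2}.\tag{6}$$

### 4.1. Hiding a bisection in an eigenbasis

Let $\Sigma=\operatorname{diag}(w(\gamma_i))$. The direction $x$ of an $\mathcal N(0,\Sigma/n)$ vector has density
$$(\det\Sigma)^{-1/2}(x^\top\Sigma^{-1}x)^{-n/2}\tag{7}$$
with respect to uniform measure on the sphere. By (6), $x^\top\Sigma^{-1}x\to1$. Choose $\epsilon_n\to0$ so that $|x^\top\Sigma^{-1}x-1|\le\epsilon_n$ with high probability. Let $\pi$ be the law of $x$ conditioned on this event.

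**Lemma 4.1.** *Draw $x\sim\pi$ and a uniform $u\in\mathcal U$ independently. Draw $U$ uniformly among the orthogonal matrices with $Ux=u$. Then the law of $U$ has relative entropy $o(n)$ with respect to Haar measure.*

*Proof.* The density $f$ of $\pi$ is even, and
$$f(x)\le e^{o(n)}(\det\Sigma)^{-1/2}e^{n(1-x^\top\Sigma^{-1}x)/2}.$$
The density of $U$ is $\mathbb E_uf(U^\top u)$. It suffices to show that its second moment is $e^{o(n)}$. By (3), this follows once we prove
$$\mathbb E_{\rm Haar}\,f(U^\top u)f(U^\top u')\le e^{ns^2/2+o(n)}\tag{8}$$
uniformly in $s=\langle u,u'\rangle\in[0,1]$.

Under Haar measure, $U^\top u$ and $U^\top u'$ have the form $\sqrt{(1+s)/2}\,a\pm\sqrt{(1-s)/2}\,b$, where $(a,b)$ is a uniform orthonormal pair. For $0\le\tau\le1$ with $1-s+\tau\ge1/2$, set
$$A=(1+s)\Sigma^{-1},\qquad A'=(1-s)\Sigma^{-1}+\tau I.$$
The integrand in (8) is at most
$$e^{o(n)+n\tau/2}(\det\Sigma)^{-1}\,e^{n(1-a^\top Aa)/2}\,e^{n(1-b^\top A'b)/2}.$$

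Formula (7) is a probability density for any positive definite matrix, and $e^{1-y}\le1/y$ for $y>0$. Therefore
$$\mathbb Ee^{n(1-a^\top Aa)/2}\le(\det A)^{-1/2}.$$
Given $a$, apply the same argument in $a^\perp$. The compression of $A'$ to $a^\perp$ has determinant at least $\det A'/\|A'\|$. So the factor involving $b$ has conditional mean at most $C(\det A')^{-1/2}$. The left side of (8) is consequently at most $e^{nS/2+o(n)}$, uniformly in $s$ and $\tau$, where
$$S=\tau-\log(1+s)-\int\log(1-s+\tau w)\,d\mu_{\rm sc}.$$
It remains to choose an admissible $\tau$ with $S\le s^2$.

If $s\le3\beta$, take $\tau=(1-s)s/\chi$. Using $\log(1+y)\ge y-y^2/2$ and (6), we get
$$S\le-\log(1-s^2)-\frac{s^2}{2\chi}\le s^2+s^4-9\beta^2s^2\le s^2.$$

If $s\ge3\beta$, take $\tau=s-\lambda^2s(1-s)$ and put $c=\lambda(1-s)\le1$. Then
$$1-s+\tau w(y)\ge1-s+\tau w_0(y)=\frac{1+c^2-cy}{1+\lambda^2-\lambda y}.$$
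Substituting $y=2\cos\vartheta$ and expanding the logarithm gives
$$\int\log(1+c^2-cy)\,d\mu_{\rm sc}=c^2/2.$$
The corresponding integral for the denominator is $2\log\lambda+1/(2\lambda^2)\le\lambda^2/2$. Finally, $s-\log(1+s)\le s^2/2-s^3/6$ on $[0,1]$. Hence
$$S\le s-\log(1+s)+\frac{\lambda^2s^2}2\le s^2+\frac{\beta s^2}2-\frac{s^3}6\le s^2.\qquad\square$$

### 4.2. The coupling for Gaussian matrices

In the Gaussian model let $Y^\circ=Y-(y_1-2)vv^\top$. Take an independent vector $\xi\sim\mathcal N(0,I/n)$ and put
$$v'=\frac{\varphi(Y)\xi}{|\varphi(Y)\xi|},\qquad \ell=v-v',\qquad O=I-\ell\ell^\top,\qquad M=Y-OY^\circ O.$$
With high probability $y_1>2$ and $\varphi(Y)\xi\neq0$. Then $v'\perp v$, and $O$ is the reflection exchanging $v$ and $v'$. On the complementary event set $O=I$. Note that $|\varphi(Y)\xi|\to1$.

The reflection preserves the spectral subspace of $Y^\circ$ for $[2-\omega,2]$, and fixes its orthogonal complement pointwise. Thus $\|Y^\circ-OY^\circ O\|\le\omega$, and
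$$\|M\|\le r+o_{\mathbb P}(1).\tag{9}$$

**Lemma 4.2.** *There is a coupling with a GOE matrix $G'$ such that $\|Y-M-G'\|_F\to0$ and $\|Y-G'\|_F^2$ is uniformly integrable.*

*Proof.* Write $Y=V\operatorname{diag}(y)V^\top$, with decreasing eigenvalues and independent random signs on the columns of $V$. Put $x=V^\top u$ and $\xi'=V^\top\xi$. The density of $Y$ shows three things:

- $(y,x)$ is independent of $u$.
- Given $y$, the vector $x$ has density proportional to $\exp(\frac{n\lambda}2\sum_iy_ix_i^2)$ on the sphere.
- Given $(u,y,x)$, the matrix $V$ is uniform subject to $Vx=u$.

The vector $\xi'\sim\mathcal N(0,I/n)$ is independent of $(u,y,V)$.

Given $y$, the density of $x_\perp=(x_2,\dots,x_n)$ on the unit ball is proportional to
$$(1-|x_\perp|^2)^{-1/2}\exp\Big(-\frac{n\lambda}2\sum_{i\ge2}(y_1-y_i)x_i^2\Big).$$
Under this law $|x_\perp|^2\to\lambda^{-2}$, by (D). The same holds under the Gaussian law obtained by dropping the first factor, by (C), (D) and interlacing. That factor is continuous at $|x_\perp|^2=\lambda^{-2}$, so the total variation distance between the two laws tends to zero.

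We can therefore construct $g\sim\mathcal N(0,I/n)$, independent of $(y,\xi')$, such that with high probability
$$x_i=g_i/\sqrt{\lambda(y_1-y_i)}\qquad(i\ge2).$$
Here and below, auxiliary variables are constructed from $(y,x,\xi')$ and fresh randomness only.

Now $Y-M=U\Lambda U^\top$, where $U=OV$ and $\Lambda=\operatorname{diag}(2,y_2,\dots,y_n)$. The matrix $V^\top OV$ is a function of $(y,x,\xi')$, and so is $x'=U^\top u$. Since $\langle v',u\rangle\to0$, the reflection transfers the component of $u$ along $v$ to $v'$, up to $o_{\mathbb P}(1)$. Consequently $|x'-\hat x|\to0$, where
$$\hat x_i=\sqrt{w_0(\gamma_i)}\,g_i+\sqrt m\,\varphi(\gamma_i)\xi'_i.$$
The vector $\hat x$ has law $\mathcal N(0,\Sigma/n)$ and is independent of $y$. Normalize it, and resample from $\pi$ if the conditioning event fails. This gives $\tilde x\sim\pi$, independent of $y$, with $|\tilde x-x'|\to0$.

Let $Q$ be the plane rotation taking $\tilde x$ to $x'$, and put $\tilde U=UQ$. Then $\|\tilde U-U\|_F=\sqrt2|\tilde x-x'|\to0$. Given $u$ and the auxiliary variables, $\tilde U$ is uniform subject to $\tilde U\tilde x=u$. So it has the law in Lemma 4.1 and is independent of $y$.

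Using fresh randomness, draw $y'$ from the conditional law of the spectrum of $G$ given $y$. Interlacing and (C) give
$$\|\Lambda-\operatorname{diag}(y')\|_F^2\le(2-y_1')^2+(y_1'-y_n')\max_i(y'_{i-1}-y'_i)\to0.$$
Thus $\tilde G=\tilde U\operatorname{diag}(y')\tilde U^\top$ satisfies $\|Y-M-\tilde G\|_F\to0$. The same estimates always give
$$\|Y-\tilde G\|_F\le C(1+\|Y\|+\|y'\|_\infty),$$
and the right side has bounded moments.

The vector $y'$ is a GOE spectrum independent of $\tilde U$. By Lemma 4.1, $\tilde G$ has relative entropy $o(n)$ with respect to the GOE. Apply (E). $\square$

### 4.3. Computing the correction from matrix–vector products

Fix a depth $k$, a truncation level $R$ and a noise level $\kappa>0$. Given $u$ and any symmetric matrix $Y$, let $Y_{\rm off}$ be $Y$ with its diagonal deleted. Set $a_0=\sqrt nu$ and $b_0=\sqrt n\xi$, and for $0\le j<k$ put
$$a_{j+1}=Y_{\rm off}[a_j]_R+\kappa\zeta_j,\qquad b_{j+1}=Y_{\rm off}[b_j]_R+\kappa\zeta'_j.$$
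The coordinates of the $\zeta_j$ and $\zeta_j'$ are independent standard logistic variables. We call $T=(a_0,b_0,\dots,a_k,b_k)$ the *transcript*.

A *correction of size $s$* is a symmetric linear combination, with coefficients independent of $n$, of the matrices $n^{-1}[x]_R[x']_R^\top$ with $x,x'$ in the transcript. It is replaced by zero whenever its spectral norm exceeds $s$. Its entries are always $O(1/n)$.

**Lemma 4.3.** *For every $\eta>0$ there are $k,R,\kappa$ and a correction $\hat M$ of size $r+2\eta$ such that, in the Gaussian model,*
$$\limsup\mathbb E\|Y-\hat M-G'\|_F^2\le\eta^2.$$

*Proof.* With high probability $Y^\circ\ell=2v-Yv'$ and
$$M=(y_1-2)vv^\top+\ell(Y^\circ\ell)^\top+(Y^\circ\ell)\ell^\top-(\ell^\top Y^\circ\ell)\ell\ell^\top.$$
The two scalar coefficients converge to $\theta-2$ and $2+\int y\varphi^2d\mu_{\rm sc}$.

Let $\psi$ be continuous, equal to one near $\theta$ and to zero near $[-2,2]$. Up to $o_{\mathbb P}(1)$, the vectors $v$, $v'$ and $Yv'$ equal $m^{-1/2}\psi(Y)u$, $\varphi(Y)\xi$ and $Y\varphi(Y)\xi$. By the Weierstrass theorem, fixed linear combinations of the $Y^ju$ and $Y^j\xi$, $j\le k$, approximate them to any prescribed accuracy.

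These last vectors satisfy (5). Truncation is $1$-Lipschitz, and $\|Y-Y_{\rm off}\|\to0$. By induction on $j$, they are approximated to any prescribed accuracy by $[a_j]_R/\sqrt n$ and $[b_j]_R/\sqrt n$, once $R$ is large and $\kappa$ is small.

We obtain $\|M-\hat M\|_F\le\eta$ with high probability. By (9), the replacement by zero has vanishing probability. Since $\|\hat M\|_F$ is bounded, Lemma 4.2 finishes the proof. $\square$

### 4.4. Transfer to graphs

Fix $\rho\in(1/2,1)$, $\eta>0$ and the correction of Lemma 4.3. We compare two experiments, each built on a *reference pair* $(x,x')$.

- For graphs, $x$ has the null law of $X_e$. The variable $x'$ equals $x$ with probability $\rho$ and is otherwise an independent copy.
- For Gaussians, $x$ and $x'$ are jointly Gaussian, standard, and have correlation $\rho$.

In both cases the means are zero, the variances are one, and
$$\mathbb E[x\mid x']=\rho x',\qquad\mathbb E[x'\mid x]=\rho x.\tag{10}$$
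Put $z=(x'-\rho x)/(1-\rho^2)$.

In either experiment, draw $u$ and then the data $X_e$, which are standardized edge indicators or independent $\mathcal N(\alpha_e,1)$ variables. Generate the transcript of $Y$ and set
$$c_e=-\rho\sqrt{n/N}\,\hat M_{ij}=O(n^{-1/2}).$$
Finally draw outputs $X'_e$, independently given the data and transcript.

- For graphs, use the reference law of $x'$ given $x=X_e$, reweighted by $1+c_ez$. By (10), this is a probability law for large $n$.
- For Gaussians, use $\mathcal N(\rho X_e+c_e,1-\rho^2)$.

**Lemma 4.4.** *Let $\nu$ be the law of $X'$ in the graph experiment, and let $\mu$ be the null law. For large $n$,*
$$H(\mu|\nu)\le n\eta^2/(1-\rho^2).$$

*Proof.* Consider first the Gaussian experiment, and supply $Y$ with a Gaussian diagonal so that it follows the Gaussian model. The off-diagonal residuals $X_t-\sqrt{n/N}\,Y$ are independent of $(u,Y)$, and we take the coupling of Lemma 4.3 independently of them. Then the variables
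$$X_e^*=X_e+\sqrt{n/N}\,(G'-Y)_{ij}$$
are independent standard Gaussians.

The standard Gaussian law is thus a mixture of the laws $\mathcal N(\rho X^*,(1-\rho^2)I)$. By joint convexity, its relative entropy with respect to the law of $X'$ is at most
$$\frac{\mathbb E|\rho X^*-\rho X-c|^2}{2(1-\rho^2)}\le\frac{n(\eta^2+o(1))}{4(1-\rho^2)}.$$
It remains to show that the two relative entropies differ by $O(\sqrt n)$. In the rest of this proof, constants may depend on $\rho$ and $\eta$.

Let $dT$ be the product of the laws of $a_0$ and $b_0$ with Lebesgue measure for the remaining vectors. Let $e^{h(T,X)}$ be the conditional density of those remaining vectors. The logistic log-density has bounded derivatives of orders one to three. Each $X_e$ occurs in boundedly many terms of $h$, with coefficient $O(n^{-1/2})$. So for all $T$ and all real $X$,
$$|\partial_e^jh|\le Cn^{-j/2}\qquad(j=1,2,3).\tag{11}$$

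Let $\mathbb E_0$ denote expectation over independent reference pairs $(X_e,X'_e)$. In both experiments, the negative of the relative entropy equals
$$\mathbb E_0\log\int\mathbb E_0\Big[e^{h(T,X)}\prod_ek_e(T,X_e,X'_e)\ \Big|\ X'\Big]\,dT,\tag{12}$$
where
$$k_e=\begin{cases}(1+\alpha_ex)(1+c_ez)&\text{for graphs},\\ \exp\big(\alpha_ex-\alpha_e^2/2+c_ez-c_e^2\,\mathbb Ez^2/2\big)&\text{for Gaussians}.\end{cases}$$

We exchange one reference pair, together with its factor $k_e$, at a time. Fix $e$ and condition on the $X'_f$ with $f\ne e$. In the integral in (12), omit $k_e$ and set $X_e=0$ in $h$. Let $\langle\cdot\rangle$ be the average over $T$ and $(X_f)_{f\ne e}$ under the resulting normalized measure. The part of (12) affected by the exchange is $\mathbb E\log\mathbb E[g\mid x']$, where
$$g(x,x')=\big\langle e^{h|_{X_e=x}-h|_{X_e=0}}\,k_e\big\rangle.$$

By (11), $g=1+L+Q+\mathcal R$ with $|\mathcal R|\le Cn^{-3/2}e^{C(|x|+|x'|)}$. Write $h'$ and $h''$ for the derivatives at $X_e=0$. In both experiments
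$$L=\langle h'+\alpha_e\rangle x+\langle c_e\rangle z.$$
For graphs,
$$Q=\big\langle\tfrac12(h''+h'^2)+h'\alpha_e\big\rangle x^2+\langle(h'+\alpha_e)c_e\rangle xz.$$
For Gaussians, $Q$ has the additional centered terms
$$\tfrac12\langle\alpha_e^2\rangle(x^2-1)+\tfrac12\langle c_e^2\rangle(z^2-\mathbb Ez^2).$$

The coefficients of $L$ are $O(n^{-1/2})$, and those of $Q$ are $O(n^{-1})$. Also $\mathbb E[g\mid x']\ge e^{-C(1+|x'|)}$. Expanding the logarithm therefore gives
$$\mathbb E\log\mathbb E[g\mid x']=\mathbb EQ-\tfrac12\mathbb E\big(\mathbb E[L\mid x']\big)^2+O(n^{-3/2}).$$
By (10), the first two terms are the same for both experiments. There are $O(n^2)$ exchanges, so the total error is $O(\sqrt n)$. $\square$

*Proof of Theorem 1.2(3).* Let $\mathbb P$ be the joint law of the graph experiment, and define
$$d\mathbb Q=\frac{d\mu}{d\nu}(X')\,d\mathbb P,\qquad H=H(\mathbb Q|\mathbb P)=H(\mu|\nu).$$
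Under $\mathbb Q$, the output $X'$ is exactly a null sample. By permutation symmetry, $u$ is still uniform.

Given $u$, the block model is a product measure. The average relative entropy of the $\mathbb Q$-law of $X$ given $u$, with respect to this product measure, is at most $H$. By Theorem 1.3 and Jensen's inequality, $X$ can be coupled to an exact block model sample at expected cost at most
$$C\big(\sqrt H+(n(1+H))^{1/4}\big).\tag{13}$$
From now on $C$ does not depend on $\rho$ or $\eta$.

It remains to bound the distance from $X$ to $X'$. For the graph reference pair, $\operatorname{Var}(x'\mid x)$ is an affine function of the two-valued variable $x$, with mean $1-\rho^2$. Hence
$$\mathbb E_{\mathbb P}[X'_e\mid T,X]=\rho X_e+c_e(1+\varkappa X_e)$$
for a constant $\varkappa$. Writing $\circ$ for the entrywise product, we obtain
$$X'_t-X_t=-\rho\sqrt{n/N}\,\big(\hat M_{\rm off}+\varkappa\,\hat M\circ X_t\big)-(1-\rho)X_t+Z_t.\tag{14}$$
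Under $\mathbb P$, the entries of $Z_t$ above the diagonal are independent and centered given $(T,X)$.

Each edge changes with conditional probability at most $2(1-\rho)$ for large $n$. By (A), the conditional mean of $\|Z_t\|$ is at most $C(1-\rho)^{1/4}\sqrt n$. Likewise, the mean of $\|X_t\|$ given $u$ is at most $C\sqrt n$. Combine (B) with the entropy inequality $\mathbb E_{\mathbb Q}F\le H+\log\mathbb E_{\mathbb P}e^F$. This gives
$$\mathbb E_{\mathbb Q}\|Z_t\|\le C(1-\rho)^{1/4}\sqrt n+C\sqrt{1+H},\qquad \mathbb E_{\mathbb Q}\|X_t\|\le C\sqrt n+C\sqrt{1+H}.$$

The form of a correction gives $\|\hat M\circ X_t\|=O(\|X_t\|/n)$ and $\|\hat M_{\rm off}\|\le r+2\eta+O(1/n)$. Assume $\eta^2\le1-\rho^2$. By (4), (13), (14) and Lemma 4.4,
$$\limsup d_n(\lambda)\le r+2\eta+C(1-\rho)^{1/4}+C\Big(\frac{\eta^2}{1-\rho^2}\Big)^{1/4}.$$
Let $\eta\to0$ and then $\rho\to1$. Since $r=\lambda+\lambda^{-1}-2+C_0(\lambda^2-1)^{8/3}$, the theorem follows. $\square$
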